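# The Number of Connected Control Regions of a Partially Observable Markov Process: Discounted Costs

Claude

*Autonomous unpublished manuscript*

Sondik's infinite horizon theory is confined to admissible controls, which are constant on each set of a finite connected partition of the simplex. This paper asks how many connected sets are needed, for typical costs, to come within $\varepsilon$ of the optimum from every initial distribution. Let there be $N$ hidden states and discount factor $\beta$, and add a price to the cost of each alternative. If $\beta<1/2$ and $N\le3$, an admissible optimal control exists for almost all prices. This fails from four states on: for $\beta<1/2$ and almost all prices $O(\varepsilon^{-(N-3)/2}\log^2(1/\varepsilon))$ sets suffice, and examples reach every smaller exponent on an open set of prices. If $\beta>1/2$, it fails already with two states. There, examples reach every exponent below the general upper bound $(N-1)/2$ on an open set in the space of all costs. The examples have positive transition and output probabilities, which are held fixed, and their numbers of alternatives and outputs depend on the exponent.

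---

THIS PAPER examines the standing assumption in Sondik's treatment of discounted partially observable Markov processes [14]. He calls a control admissible if it divides the simplex of information vectors into finitely many connected sets, and he considers no others. His finitely transient policies and his approximations are all built by refining such a partition. We ask whether the assumption is at least justified for typical costs and, if not, how large the partition must become as the accuracy is increased.

Over a finite horizon, finitely many convex sets always suffice (Smallwood and Sondik [13]). Over the infinite horizon, Ross [12] found a two-state inspection problem in which three alternatives occupy four intervals. Later work has mostly sought conditions that keep the regions simple; see Lovejoy [8], Krishnamurthy [6] and, for structured decision processes, Pokou [11]. Kutay, Eryilmaz and Shroff [7] bound from below the loss of a controller with limited memory, but do not count connected regions. The approximation theorem of Dudley [4] and of Bronshtein and Ivanov [2] implies that $O(\varepsilon^{-(N-1)/2})$ sets always suffice. We know of no published lower bound on the number of connected sets that grows as $\varepsilon\to0$ and survives a perturbation of the costs.

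Table I summarizes the results. A price is a state-independent amount added to the cost of an alternative. The table gives the worst-case exponent for every $N\ge2$ and every $\beta\neq1/2$.

**TABLE I. Connected sets needed for accuracy $\varepsilon$**

| Case | Upper bound for every process | Examples |
|---|---|---|
| $\beta<1/2$, $N\le3$ | Finite even at $\varepsilon=0$, for almost all prices (Theorem 1) | |
| $\beta<1/2$, $N\ge4$ | $O(\varepsilon^{-(N-3)/2}\log^2(1/\varepsilon))$ for almost all prices (Theorem 1) | Every exponent below $(N-3)/2$, on an open set of prices (Theorem 2) |
| $\beta>1/2$, $N\ge2$ | $O(\varepsilon^{-(N-1)/2})$ for all costs (from [2], [4]) | Every exponent below $(N-1)/2$, on an open set of costs (Theorem 3) |

The change at four states reflects the limits of Sard's theorem. Differences of concave functions satisfy that theorem in the plane, a result of Landis developed by Pavlica and Zajíček [10] and by Bourgain, Korobkov and Kristensen [1]. In three dimensions they allow counterexamples of the kind begun by Whitney [15]. From Grinberg [5] we borrow the device of adding functions of separate variables, and our counting by scales is in the spirit of Yomdin [17]. The main task is to make such a function arise from a finite process, without extra hidden states and stably in the costs.

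Sections 1 and 2 give the notation and the general bound, and Section 3 treats $\beta<1/2$. Section 4 shows how to build a process with prescribed local optimality equations, and Section 5 constructs the oscillating function. The last two sections prove the lower bounds and give a two-state example.

## 1. THE MODEL AND NOTATION

We use the model of [14], with $N\ge2$ states and $0<\beta<1$, and put $d=N-1$. Each of finitely many alternatives $a$ has a transition matrix $P^a$, a cost column $q^a$ and finitely many outputs $\theta$. The diagonal matrix $R^a_\theta$ lists the probabilities of $\theta$ given the new state; its diagonal is the *likelihood* of $\theta$. For a row vector $\pi$ in the simplex $\Pi$, put

$$\{\theta|\pi,a\}=\pi P^aR^a_\theta\mathbf 1,\qquad T(\pi|\theta,a)=\pi P^aR^a_\theta/\{\theta|\pi,a\},$$

$$U_a(\pi,f)=\pi q^a+\beta\sum_\theta\{\theta|\pi,a\}\,f(T(\pi|\theta,a)).$$

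The optimal cost satisfies $C^*=\min_aQ_a$, where $Q_a=U_a(\cdot,C^*)$. Each $Q_a$ is a minimum of uniformly bounded linear functions, so it is concave and Lipschitz. As a uniform limit of finite horizon costs, it is jointly continuous in $\pi$ and the data. The *gap* of $a$ is $Q_a-C^*$. The cost of using a control function $\delta$ forever is $C(\pi|\delta)$.

The *cost array* is $q=(q^a)$. A *price vector* $c$ replaces each $q^a$ by $q^a+c_a\mathbf 1$. A process is *regular* if all its transition and output probabilities are positive and every $P^a$ is invertible. Its maps $T$ are then one-to-one, as [14] requires. We write $e=(1,\dots,1)\in\mathbb R^d$.

## 2. THE NUMBER OF CONNECTED SETS

DEFINITION. *A control $\delta$ is "$\varepsilon$-optimal" if $C(\pi|\delta)\le C^*(\pi)+\varepsilon$ for all $\pi$. We write $\mathcal N(\varepsilon)$ for the least size of a partition of $\Pi$ into connected sets on each of which one such control is constant.*

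Thus an admissible optimal control exists exactly when $\mathcal N(0)<\infty$.

LEMMA 1. *An $\varepsilon$-optimal control uses only alternatives with gap at most $\varepsilon$. A control that uses only alternatives with gap at most $(1-\beta)\varepsilon$ is $\varepsilon$-optimal.*

*Proof.* The difference $C(\pi|\delta)-C^*(\pi)$ is the expected discounted sum of the gaps incurred. ∎

The next lemma is the form of the results of [2] and [4] that we need.

LEMMA 2. *If $f$ is concave and Lipschitz on $\Pi$ and $0<h\le2$, there are $O(h^{-d/2})$ affine functions $\ell_j$ with $f\le\min_j\ell_j\le f+h$.*

*Proof.* Choose bounded supergradients $g(x)$. Select $O(h^{-d/2})$ points $x_j$ such that every $x-g(x)$ is within $\sqrt h$ of some $x_j-g(x_j)$. The tangent $\ell_j$ at that $x_j$ satisfies
$$0\le\ell_j(x)-f(x)\le-(x-x_j)\cdot(g(x)-g(x_j))\le h/2.\qquad∎$$

Apply Lemma 2 to each $Q_a$ with $h=(1-\beta)\varepsilon$. Assign each $\pi$ to the smallest of all the resulting affine functions, breaking ties by index. The sets obtained are convex, so Lemma 1 gives

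$$\mathcal N(\varepsilon)=O(\varepsilon^{-(N-1)/2}).\tag{1}$$

## 3. DISCOUNT FACTORS BELOW ONE HALF

In this section $\beta<1/2$, and we may suppose that there are at least two alternatives. Fix $a$ and all prices except $t=c_a$, and let $F(\pi,t)=Q_a-\min_{a'\ne a}Q_{a'}$. The price at which $F$ vanishes is an index in the sense of Whittle [16]. The next proof adapts an idea from Zajíček's study of the corners of convex functions [18].

LEMMA 3. *There is a difference $W$ of two Lipschitz concave functions such that $F(\pi,t)$ has the sign of $t-W(\pi)$ and $|F(\pi,t)|\le|t-W(\pi)|/(1-\beta)$.*

*Proof.* A rule that selects alternatives from the output history has cost $\pi(\alpha+t\nu)$. Here $\alpha$ is uniformly bounded and $\nu_i$ is the expected discounted number of uses of $a$ from state $i$. Put $b=\beta/(1-\beta)<1$. If the rule begins with $a$, then $1\le\nu_i\le1/(1-\beta)$. Otherwise $0\le\nu_i\le b$. Hence $F$ increases in $t$ at a rate between $1-b$ and $1/(1-\beta)$, and its zero $W(\pi)$ is unique, bounded and Lipschitz.

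For $r\in\{b,1\}$ let $f_r(\pi)=C^*(\pi,W(\pi))-rW(\pi)$, where the second argument of $C^*$ is the price. Fix $\pi_0$ and let $t_0=W(\pi_0)$. Rules of both kinds are optimal at $(\pi_0,t_0)$, so some mixture $(\alpha,\nu)$ of optimal rules has $\pi_0\nu=r$. Then
$$f_r(\pi)\le\pi(\alpha+t_0\nu)-rt_0+(W(\pi)-t_0)(\pi-\pi_0)\nu,$$
with equality at $\pi_0$. The last term is at most $K|\pi-\pi_0|^2$, with $K$ independent of $\pi_0$. Thus $f_r-K|\pi|^2$ is touched from above by an affine majorant at every point, and is concave. It is also Lipschitz, and $W=(f_b-f_1)/(1-b)$. ∎

LEMMA 4. *Let $W=f-g$, with $f$ and $g$ concave and Lipschitz on $\Pi$.*

(i) *If $d\le2$, then $\{W>t\}$ has finitely many components for almost every $t$.*

(ii) *If $d\ge3$, let $k_h(t)$ count the components of $\{W>t-2h\}$ that meet $\{W>t-h\}$. The integral of $k_h$ over any bounded interval is $O(h^{1-d/2})$ as $h\to0$.*

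*Proof.* (i) This is essentially contained in [1]; we give a short argument. Let $d=2$. Extend $f$ and $g$ to Lipschitz concave functions on the plane, mollify, and subtract small constants. This gives smooth functions $W_n<W$ on $\Pi$ that converge uniformly to $W$ and have uniformly bounded gradients. The integrals $\int_\Pi\|D^2W_n\|$ are also bounded, by the divergence theorem and the fact that the Hessian norm of a concave function is at most minus its Laplacian.

Let $t$ be a regular value of $W_n$. A component of $\{W_n\ge t\}\cap\Pi$ that misses $\partial\Pi$ has a closed level curve in its boundary. That curve has total absolute curvature at least one full turn, and its curvature is at most $\|D^2W_n\|/|\nabla W_n|$. By the coarea formula, the number of such components has an integral in $t$ that is bounded uniformly in $n$. The remaining components number at most one more than the points of $\partial\Pi$ where $W_n=t$. The integral of that count is the variation of $W_n$ along $\partial\Pi$, which is also bounded.

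Each component of $\{W>t\}$ contains a component of $\{W_n\ge t\}\cap\Pi$ for all large $n$, so Fatou's lemma finishes the proof. For $d=1$, apply the variation argument to $\Pi$ itself.

(ii) Approximate $g$ by Lemma 2, and let $E_h$ contain one maximizer of each concave function $f-\ell_j$. These functions lie below $W$, and their maximum is at least $W-h$. So every $x$ is joined to a point of $E_h$ by a segment on which $W\ge W(x)-h$.

Put $h_i=2^ih$, and let $l$ be the first index with $h_l\ge1$. Each component counted by $k_h(t)$ contains a point of $E_{h_0}$. From a point of $E_{h_i}$ at which $W>t-2h+h_{i+1}$, we can pass within the component to $E_{h_{i+1}}$. Hence the component contains either a point of $E_{h_l}$, or a point $x\in E_{h_i}$, $i<l$, with
$$t-2h<W(x)\le t-2h+h_{i+1}.$$
The integral is therefore at most $O(1)+\sum_{i<l}h_{i+1}|E_{h_i}|=O(h^{1-d/2})$. ∎

THEOREM 1. *Let $\beta<1/2$. For every process, every cost array and almost every price vector, $\mathcal N(0)<\infty$ if $N\le3$, and*
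$$\mathcal N(\varepsilon)=O\big(\varepsilon^{-(N-3)/2}\log^2(1/\varepsilon)\big)\quad\text{if }N\ge4.$$

*Proof.* Write $W_a$ for the index of $a$. The component counts in Lemma 4 are Borel functions of the whole price vector, because connection within an open set can be tested with rational polygonal paths. By Fubini's theorem we may use their almost everywhere properties for all $a$ at once.

Let $N\le3$. The sets $\{W_a>c_a\}$, on which $a$ alone is optimal, are disjoint and have finitely many components. Their union is dense, since $\{W_a=c_a\}$ has interior for only countably many $c_a$. Attach each remaining point to one component in whose closure it lies. The enlarged sets are connected, and the resulting control is optimal by continuity.

Let $N\ge4$. By Lemma 4, the sum $\sum_jj^{-2}2^{-j(d/2-1)}k_{2^{-j}}(t)$ is finite almost everywhere. Take the largest $h=2^{-j}$ with $2h\le(1-\beta)^2\varepsilon$. The components counted by $k_h(c_a)$, for all $a$, cover $\Pi$, and their number has the stated order. Each is connected and relatively open, and on it one alternative has gap at most $(1-\beta)\varepsilon$.

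It remains to turn this cover into a partition. Triangulate $\Pi$ so that each closed simplex lies in a covering set, and use that set as its label. Assign each point to one simplex containing it. Within each covering set, join interior points of the simplices bearing its label by polygonal paths. Since $d\ge3$, general position makes paths with different labels disjoint. Now give the points of each path the label of that path. The interior of a simplex, less finitely many segments, is connected and dense in the simplex. So each label class is connected and lies in its covering set, and Lemma 1 applies. ∎

## 4. THE REALIZATION OF AFFINE NETWORKS

We describe the examples first as equations with affine maps, and then convert them into processes.

### Definition

A *network* has nodes $1,\dots,l$. Node $j$ has a slope $\lambda_j\in(0,1)$, a holding weight $\rho_j\ge0$, and finitely many options and branches.

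- An *option* $a$ has an affine cost $r_a$ on $\mathbb R^d$. It is either *terminal*, or *continuing* with a shift $b_a\in\mathbb R^d$.
- A *branch* $\theta$ has a weight $w_\theta>0$, a target node $j_\theta\le j$, and a map $y\mapsto\mu_\theta y+b_\theta$ with scalar slope $\mu_\theta\ne0$.

Every node has an option, and it has branches exactly when it has a continuing option. A branch with $j_\theta=j$ is a *loop*. We require $0<\mu_\theta<1$ for loops, and at each node

$$\rho_j/\beta+4\beta^{-2}\sum_{\text{loops}}w_\theta<1.\tag{2}$$

Given affine *perturbations* $\eta_a$, the values are $V_j=\min_aV_j^a$. For a terminal option $V^a_j=r_a+\eta_a$. For a continuing option, with $y=\lambda_jx+b_a$,

$$V_j^a(x)=r_a(x)+\eta_a(x)+\rho_jV_j(y)+\sum_\theta w_\theta V_{j_\theta}(\mu_\theta y+b_\theta).\tag{3}$$

We consider these equations on cubes $\Omega_j$ that contain all the arguments on the right. Such cubes can be chosen from node $l$ downward, as large as we please. The bounded solution is unique by contraction, one node at a time, and depends continuously on the perturbations.

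LEMMA 5. *For each network and choice of cubes there are a regular $N$-state process, a cost array $q$, an affine injection $\iota:\Omega_l\to\Pi$ and constants $\kappa_0,\varepsilon_0>0$ such that the following hold for all cost arrays $q'$ near $q$.*

(i) *Each option $a$ of node $l$ is an alternative, with gap $\kappa_0(V_l^a(x)-V_l(x))$ at $\iota(x)$. All other alternatives have gap at least $\varepsilon_0$ there. The perturbations $\eta_a$ depend linearly on $q'-q$.*

(ii) *If $q'-q$ is a change of prices, then $\eta_a$ is constant for terminal options, and $\eta_a-\eta_{a'}$ is constant for continuing options of the same node.*

*Proof. Step 1: scaling.* Fix distinct interior points $s_1,\dots,s_l$ of $\Pi$, the *node sites*. Replacing $V_j(x)$ by $t^jV_j(t^jx)$ multiplies the weight and slope of a branch from $j$ to $j'$ by $t^{j-j'}$. So we may take all branches other than loops to have arbitrarily small weights and slopes. In particular, we may assume (2) with the sum taken over all branches of the node.

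For small $\sigma\ge0$ put $\iota_j(x)=s_j+\sigma(x_1,\dots,x_d,-\sum_ix_i)$. Represent a map $x\mapsto\mu x+b$ from node $j$ to node $j'$ by
$$A=\mu I+\mathbf 1(\iota_{j'}(b)-\mu s_j),\qquad\text{so that}\quad\iota_j(x)A=\iota_{j'}(\mu x+b).$$
For all the maps in (3), this matrix is stochastic, positive and invertible.

*Step 2: dynamics.* For each branch $\theta$, with matrix $A_\theta$, choose a column $u_\theta\in(1,2)^N$. A continuing option of node $j$ has the transition matrix representing $x\mapsto\lambda_jx+b_a$. Its outputs are:

- a holding output with constant likelihood $\rho_j/\beta$, omitted if $\rho_j=0$;
- an output $\theta$ for each branch, with likelihood $2\beta^{-2}w_\theta A_\theta u_\theta$;
- a discard output with the remaining likelihood, which is positive by (2).

Each branch also receives a *relay* alternative, with transition matrix $\operatorname{diag}(A_\theta u_\theta)^{-1}A_\theta\operatorname{diag}(u_\theta)$. The relay has a success output with likelihood $1/(2u_\theta)$, taken entrywise, and a discard output. Output $\theta$ followed by a successful relay, with two discount factors, contributes the matrix

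$$\beta^2\operatorname{diag}(2\beta^{-2}w_\theta A_\theta u_\theta)\operatorname{diag}(A_\theta u_\theta)^{-1}A_\theta\operatorname{diag}(u_\theta)\operatorname{diag}(2u_\theta)^{-1}=w_\theta A_\theta.\tag{4}$$

Set $\sigma=0$ for the moment. The *relay site* of $\theta$ is the information vector reached from $s_j$ on output $\theta$. Success leads from it to $s_{j_\theta}$. The vectors reached from node and relay sites on discard outputs are called *sink sites*.

For generic $u_\theta$, the node and relay sites are all distinct, and neither any $u_\theta$ nor any node's sum $\sum_\theta w_\theta A_\theta u_\theta$ is a constant vector. Multiplying all the $u_\theta$ by a common factor then fixes the node and relay sites and moves each sink site injectively. A suitable factor near 1 therefore separates the sink sites from the others.

A terminal option has one output and transition matrix $(I+\mathbf 1s')/2$. The interior point $s'$ is chosen so that $(s_j+s')/2$, which we also call a sink site, is neither a node site nor a relay site. Finally, each sink site $s$ receives one alternative, with one output and transition matrix $(I+\mathbf 1s)/2$. The process is regular for small $\sigma$. Splitting outputs into proportional copies gives all alternatives the same number of outputs, if desired.

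*Step 3: costs.* Each alternative $a$ now has a home site $s(a)$, and at $\sigma=0$ each of its outputs leads from there to a site $s(a,\theta)$. We combine the logarithmic scoring rule with cost shaping by a potential [9]. Let $\alpha_s$ be the column whose entries are minus the logarithms of the entries of $s$, and put

$$q^a=\alpha_{s(a)}-\beta\sum_\theta P^aR^a_\theta\alpha_{s(a,\theta)}+\sigma^2\hat r_a.\tag{5}$$

Here $\iota_j(x)\hat r_a=r_a(x)$ for options of node $j$, and $\hat r_a=0$ for other alternatives. The last term is $O(\sigma)$, and we set it to zero at $\sigma=0$.

Let $H$ denote entropy and $\mathrm{KL}$ relative entropy, so that $\pi\alpha_s=H(\pi)+\mathrm{KL}(\pi\|s)$. At $\sigma=0$,

$$\begin{aligned}U_a(\pi,H)&=H(\pi)+\mathrm{KL}(\pi\|s(a))-\beta\sum_\theta\{\theta|\pi,a\}\,\mathrm{KL}(T(\pi|\theta,a)\|s(a,\theta))\\&\ge H(\pi)+(1-\beta)\,\mathrm{KL}(\pi\|s(a)).\end{aligned}$$

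The inequality follows from the chain rule and the data processing inequality [3], applied to the joint law of the output and the new state. Hence $C^*\ge H$. Equality holds at the sites, as we see by always using an alternative that is at home. So at each site, every alternative whose home is elsewhere has a positive gap. By continuity these gaps exceed some $\varepsilon_0>0$ on fixed disjoint balls about the sites, for all small $\sigma$ and $q'-q$.

*Step 4: the equations.* Fix $\sigma>0$ so small that the sets $\iota_j(\Omega_j)$, and their successors under alternatives at home, lie in the corresponding balls. On the ball about $s$ put $\tilde C(\pi)=C^*(\pi)-\pi\alpha_s$, and extend $\tilde C$ homogeneously to positive multiples. At the points in question, (5) gives
$$Q_a(\pi)-\pi\alpha_{s(a)}=\pi(\sigma^2\hat r_a+q'^a-q^a)+\beta\sum_\theta\tilde C(\pi P^aR^a_\theta).$$
The ball about a sink site is invariant under its own alternative $a$, so there
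$$\tilde C(\pi)=\pi(I-\beta P^a)^{-1}(q'^a-q^a).$$
Near a relay site only the relay is optimal. Eliminating sinks and relays with (4) shows that $V_j=\sigma^{-2}\tilde C\circ\iota_j$ satisfies the network equations, with affine perturbations that are linear in $q'-q$. This proves (i).

Under a change of prices, $\tilde C$ is constant near each sink site, so terminal perturbations are constant. A continuing perturbation is a constant plus an affine function of $\lambda_jx+b_a$, and that function is common to the node. This proves (ii). ∎

From now on the perturbations are taken sufficiently small after the network and its cubes have been fixed.

## 5. AN OSCILLATING COST DIFFERENCE

### The Oscillating Node

Choose an integer $J\ge1$ and put $K=2J+4$. Choose an integer $m>3K$ with $m\equiv1\pmod K$, and a weight $0<w\le\beta^2/5$. Put
$$p=4m+1,\quad\nu=m/p,\quad\tau=w/p^2,\quad B=30dJ^{d-1},\quad m_0=\lfloor m/K\rfloor-1.$$
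We require

$$4dB\tau\le1,\qquad\text{and}\qquad\tau=J^{-d}\ \text{ if }J>1.\tag{6}$$

Let $\varphi$ be the continuous function of period 1 that is constant on the *plateaus* $[2j/K,(2j+1)/K]$, $0\le j\le J+1$, and linear between them. Its value on plateau $j$ is $j/J$ for $j<J$. It is $-6$ for $j=J$ (the *well*) and $B$ for $j=J+1$ (the *wall*). For a constant $b_0$ chosen below, write
$$h(y)=\varphi(y)1_{[0,1]}(y)-b_0(1-|y|)^+=-\sum_{j=-K}^Ks_j|y-j/K|.$$
Since $h$ has compact support, $\sum s_j=\sum js_j=0$. Hence the operator
$$\mathcal Df(x)=\sum_js_jf(x-(j/K)e)$$
annihilates affine functions.

Node $i$, for $1\le i\le d$, has two terminal options with costs $\pm J^{i-d}x_i$. Its value is an affine function minus $k_i|X_i(x)-\xi_i|$, where $X_i$ is linear and $X_i(e)=1$. As the perturbations vanish, $k_i\to J^{i-d}$, $X_i(x)\to x_i$ and $\xi_i\to0$. Under a change of prices, $k_i$ and $X_i$ do not move.

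Node $d+1$ has slope $1/2$, no holding weight, and one continuing option with zero cost and shift. For each integer $z$ with $|z|\le2m$ and each target $1,\dots,d+1$, it has a branch of weight $w/p$ with map $y\mapsto2\nu y+\nu ze$. Condition (2) holds. Call the value of this node $\Phi$.

LEMMA 6. *The constant $b_0$ can be chosen so that, for all small perturbations and all $z\in[-2,2]^d$, we have $\mathcal D\Phi(z)=m\tau\Psi(z)$, where*

$$\Psi(z)=\sum_{i=1}^dk_i\sum_{n\ge0}\tau^n\varphi(m^nX_i(z)-\vartheta_{i,n})\tag{7}$$

*and the phases $\vartheta_{i,n}$ do not depend on $z$.*

*Proof.* Let $S_n=\sum_{k<n}\nu^{-k}Z_k$, with the $Z_k$ independent and uniform on $\{-2m,\dots,2m\}$. Iterating (3) gives

$$\Phi(x)=\text{affine}-\sum_{n\ge1}(w\nu)^n\sum_ik_i\,E\,|X_i(x)+S_n-\nu^{-n}\xi_i|.\tag{8}$$

The variable $S_n$ lies in $m^{1-n}\mathbb Z$. We claim that it takes each value $v$ in this lattice with $|v|\le\nu^{-n}+m$ with probability $p^{-n}$. This is clear for $n=1$. For $n>1$ write $S_n=Z_0+\nu^{-1}S'$, with $S'$ distributed as $S_{n-1}$. Since $m$ and $p$ are coprime, exactly one value of $Z_0$ puts $\nu(v-Z_0)$ in $m^{2-n}\mathbb Z$. Moreover
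$$|\nu(v-Z_0)|\le\nu^{1-n}+3\nu m\le\nu^{1-n}+m,$$
so the claim follows by induction.

Put $Q=m^{n-1}$ and $y=X_i(z)-\nu^{-n}\xi_i$. For small perturbations $|y|\le\nu^{-n}+3$, and the claim gives
$$E\,h(y+S_n)=p^{-n}\sum_{k\in\mathbb Z}h(y+k/Q)=p^{-n}\Big[\sum_{k=0}^{Q-1}\varphi(y+k/Q)-b_0Q\Big].$$
Because $Q\equiv1\pmod K$, the last sum has the same corners and slope jumps as $\varphi(Qy)/Q$. Both functions are periodic, so they differ by a constant. That constant is $(Q-1/Q)\bar\varphi$, where $\bar\varphi$ is the mean of $\varphi$. Choose $b_0$ so that the convergent series
$$\sum_{n\ge1}(w\nu/p)^n\big[(Q-1/Q)\bar\varphi-b_0Q\big]$$
vanishes. Now apply $\mathcal D$ to (8) and use $(w\nu/p)^n/Q=m\tau^n$. ∎

The phases are very sensitive to the costs, but the next lemma holds for all phases.

LEMMA 7. *Suppose that $J=1$ and $t=0$, with arbitrary small perturbations, or that $J>1$ and $0\le t<1$, with a small change of prices. For each $n\ge1$, the cube $[-2,2]^d$ contains $m_0^{dn}$ parallelepipeds with disjoint interiors. Each has $\Psi-t\ge\tau^n$ on its boundary and $\Psi-t\le-\tau^n$ at an interior point.*

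*Proof.* Use the coordinates $X_i\in[-1,1]$. At each level $0,\dots,n-1$ of (7) we prescribe a plateau index $j_i<J$ for each coordinate. If $J=1$, all indices are zero. If $J>1$, the sum $\sum_ik_ij_i/J=\tau\sum_ij_iJ^{i-1}$ can be $\tau$ times any digit in base $J^d$, and we follow the expansion of $t$. In both cases, on the prescribed plateaus the first $n$ levels sum to within $\tau^n$ of $t$.

The interval $[-1,1]$ contains a prescribed plateau of level 0. A plateau of any level contains at least $m_0$ full periods of the next level, wherever periods are taken to begin. So each coordinate has $m_0^n$ nonoverlapping intervals that lie in all the prescribed plateaus and run from one wall of level $n$ to the next. Take their products.

Where all coordinates are in wells, level $n$ contributes at most $-6k_d\tau^n\le-3\tau^n$. On the boundary some coordinate is on a wall. Since $k_i\ge J^{1-d}/2$ and $\sum k_i\le2d$, the contribution there is at least $(15d-12d)\tau^n\ge3\tau^n$. By (6), the later levels contribute at most $2dB\tau^{n+1}/(1-\tau)\le\tau^n$ in absolute value. ∎

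LEMMA 8. *In either case of Lemma 7, suppose that the top node of a network has two options $\pm$, and that $V^+-V^-$ is a positive multiple of $\Psi(z)-t$ on an affine copy of $[-2,2]^d$. Then the process of Lemma 5 has $\mathcal N(\varepsilon)\ge\mathrm{const}\cdot\varepsilon^{-\gamma_0}$ for small $\varepsilon$, where*

$$\gamma_0=d\log m_0/\log(1/\tau).\tag{9}$$

*Proof.* Let $\varepsilon$ be less than a sufficiently small constant times $\tau^n$. By Lemmas 1 and 5, an $\varepsilon$-optimal control uses $+$ at the marked interior point of each parallelepiped and nowhere on its boundary. The connected set containing that point therefore stays in the interior. Hence $\mathcal N(\varepsilon)\ge m_0^{dn}$. Take the largest permitted $n$. ∎

### The Gate

The operator $\mathcal D$ has coefficients of both signs, whereas branch weights are positive. We use a gate that exposes the positive part of $\mathcal D$ at one place and the negative part at another.

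Node $d+2$ has slope $1/2$, no holding weight, and two terminal options with costs $M(4\pm x_1)$. It also has a continuing option with zero cost and shift, and a single branch, of weight 1 and map $y\mapsto2y$, to node $d+1$. Its unperturbed value is $\min\{\Phi(x),M(4-|x_1|)\}$.

We use this node only on the *tube* $\max_ix_i-\min_ix_i\le4$. By (8), $\Phi$ grows at most linearly. So we can fix $M$ such that, on the tube, continuing is strictly best for $|x_1|\le3$ and terminating is strictly best for $|x_1|\ge5$. Put
$$G(x)=[V_{d+2}(x)+V_{d+2}(8e-x)]/(2M).$$

LEMMA 9. *For small perturbations, the following hold on the tube.*

(a) *For $|x_1|\le3$, the function $G-\Phi/(2M)$ is affine.*

(b) *For $|x_1-4|\ge9$, $G$ equals $G_0(x)=\mathrm{const}-k|X(x)-4|$, where $X$ is linear and $X(e)=1$. As the perturbations vanish, $k\to1$ and $X(x)\to x_1$. Under a change of prices, $k=1$ and $X(x)=x_1$.*

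(c) *The function $G(x)+|x_1-4|$ is bounded by a constant that does not depend on the cubes.*

*Proof.* In (a), the first term of $G$ continues and the second takes a fixed terminal option. For (b), the lesser terminal value has the form $\ell(x)-Mk|X(x)-\xi|$ with $\ell$ affine. The sum $\ell(x)+\ell(8e-x)$ is constant. The two arguments lie on opposite sides of the corner, so $\xi$ cancels. Without perturbation, $G=4-|x_1-4|$ in region (b), and the rest of the tube is bounded. Continuity in the perturbations gives (c). ∎

Branches from a higher node can supply any positive combination of translated and dilated copies of $G$. Let $s_j^+$ and $s_j^-$ be the positive and negative parts of $s_j$. For distinct reals $y_+,y_-$ and a large number $L$, put
$$A(y)=\sum_{\sigma=\pm}\sum_js_j^\sigma\,G\big(L(y-y_\sigma e)-(j/K)e\big).$$
Let $A_0$ be the same sum with $G_0$ in place of $G$. Then $A_0(y)=\mathrm{const}+kA_1(X(y))$, where
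$$A_1(t)=-\sum_{\sigma,j}s_j^\sigma\,|L(t-y_\sigma)-j/K-4|.$$
The function $A_1$ does not depend on the perturbations, and its corners lie in $y_\pm+[3,5]/L$.

Let $z\in[-2,2]^d$. At $y_\sigma e+z/L$, the terms of $A$ with sign $\sigma$ fall under (a), where $G_0$ is affine. The others fall under (b). So Lemma 6 gives

$$(A-A_0)(y_+e+z/L)-(A-A_0)(y_-e+z/L)=\mathcal D(G-G_0)(z)=\kappa_1\Psi(z),\tag{10}$$

with $\kappa_1=m\tau/(2M)$.

## 6. THE LOWER BOUNDS

### Four or More States

THEOREM 2. *Let $N\ge4$, $0<\beta<1$ and $0<\gamma<(N-3)/2$. There are a regular $N$-state process and a cost array such that, for every price vector near zero, $\mathcal N(\varepsilon)\ge\varepsilon^{-\gamma}$ for all small $\varepsilon$. In particular, none of these price vectors admits an admissible optimal control.*

*Proof.* Add a top node with slope $1/2$, no holding weight, and two continuing options $\pm$ with shifts $\pm e$. Let its branches supply $A(y)$, with $y_\pm=\pm1$. Under a change of prices, (10) gives at $x=2z/L$
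$$V^+-V^-=(r_+-r_-)+(\eta_+-\eta_-)+A_1(1+z_1/L)-A_1(-1+z_1/L)+\kappa_1\Psi(z).$$
The terms in $A_1$ are affine on $[-2,2]^d$. Take $r_-=0$, and choose $r_+$ to cancel them and leave $-\kappa_1/2$. By Lemma 5(ii), $\eta_+-\eta_-$ is a small constant. Hence $V^+-V^-=\kappa_1(\Psi-t)$ with $0<t<1$, and Lemma 8 applies when $J>1$.

For large $J$, take the largest $m\equiv1\pmod K$ for which $w=(4m+1)^2J^{-d}$ is at most $\beta^2/5$. Since $d\ge3$, $m$ has order $J^{d/2}$ and $m_0$ has order $J^{d/2-1}$. Condition (6) and $m>3K$ hold for large $J$. By (9), $\gamma_0\to d/2-1=(N-3)/2$. ∎

### Two Plans That No Linear Cost Distinguishes

Now let $\beta>1/2$. The future then has enough weight to cancel the effect of any cost perturbation on the first decision.

Choose algebraically independent numbers $\lambda,x_0\in(0,1)$. For $0<\mu<1/2$ put
$$w'=\frac{1/\lambda-1}{2(1-\mu)},\qquad\rho=\tfrac12+w',$$
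so that

$$\rho-w'=\lambda(\rho-w'\mu)=\tfrac12.\tag{11}$$

Take $\lambda$ so near 1 that $\rho/\beta+4w'/\beta^2<1$ and $\rho+w'\le3/4$ for all such $\mu$.

The top node now has slope $\lambda$, holding weight $\rho$, and options $u=\pm1$ with shifts $ue$. It has one loop, of weight $w'$ and map $y\mapsto\mu y$. Its other branches will supply a function $g$. Thus

$$V^u(x)=r_u(x)+\eta_u(x)+g(y)+\rho V(y)+w'V(\mu y),\qquad y=\lambda x+ue.\tag{12}$$

Expanding (12) produces a binary tree. A vertex at position $x$ has a *holding child* at $y$ and a *loop child* at $\mu y$. The weight of a vertex is the product of the factors $\rho$ and $w'$ leading to it, and the weights total at most 4.

DEFINITION. *For $\sigma=\pm1$, "plan $\sigma$" uses option $\sigma$ at the root. At any other vertex, reached through $i$ loops, it uses $-\sigma(-1)^i$.*

LEMMA 10. *From any common root, the two plans give the same weighted total to every stage cost of the form $\ell_u(x)+\kappa x_1^2$, where $\ell_+$ and $\ell_-$ are affine and $\kappa$ is constant.*

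*Proof.* At a given vertex, plan $\sigma$ has position $\Lambda x_{\rm root}+\sigma\zeta e$ and option $\sigma\chi$. The scalars $\Lambda,\zeta,\chi$ depend only on the vertex. Write $\langle\cdot\rangle$ for the weighted sum over vertices. The part of the total that is odd in $\sigma$ is a linear combination of $\langle\chi\rangle$, $\langle\chi\Lambda\rangle$, $\langle\zeta\rangle$ and $\langle\zeta\Lambda\rangle$. By (11),
$$\langle\chi\rangle=1-\sum_{n\ge1}(\rho-w')^n=0,\qquad\langle\chi\Lambda\rangle=1-\sum_{n\ge1}\lambda^n(\rho-w'\mu)^n=0.$$
Summing over children gives
$$\langle\zeta\rangle=(\rho+w'\mu)\big(\lambda\langle\zeta\rangle+\langle\chi\rangle\big),\qquad\langle\zeta\Lambda\rangle=\lambda(\rho+w'\mu^2)\big(\lambda\langle\zeta\Lambda\rangle+\langle\chi\Lambda\rangle\big).$$
So these two sums vanish as well. ∎

To make the plans optimal we must be able to penalize every departure from them. Run both plans in one dimension from $x_0$. All positions lie in $[-b,b]$, where $b=1/(1-\lambda)$. Put $y_\pm=\lambda x_0\pm1$. Let $Y$ be the closure of the set of planned points $\lambda x+u$, over all vertices of both plans. Let $Y'$ be the closure of the set of departures $\lambda x-u$, over all vertices other than the roots.

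LEMMA 11. *For small $\mu$, the set $Y$ has measure zero and is disjoint from $Y'$. The planned points of vertices other than the roots stay a positive distance from $y_\pm$.*

*Proof.* Write $F_u(x)=\lambda x+u$. Let $Y_u$ be the closure of the planned points of the vertices whose holding child uses $u$. The loop child of such a vertex uses $-u$. Hence $Y=Y_+\cup Y_-$, and

$$Y_u=\{ub\}\cup\{F_u^n(y_{-u}):n\ge0\}\cup\bigcup_{n\ge1}F_u^n(\mu Y_{-u}),\tag{13}$$

$$Y'\subset\bigcup_u\big[F_{-u}(Y_u)\cup F_{-u}(\mu Y_{-u})\big].$$

By (13), the measure of $Y$ is at most $2\mu b$ times itself. It is therefore zero when $2\mu b<1$.

Let $Y_u^0$ be the compact set obtained by putting $\mu=0$ in (13). Different compositions of $F_+$ and $F_-$, applied to $x_0$ or to 0, give different polynomials in $(\lambda,x_0)$. The limit points $\pm b$ and their departures $\pm(b-2)$ are four distinct rational functions, none of them a polynomial. By algebraic independence all these numbers are distinct. It follows that $Y_+^0$ and $Y_-^0$ are disjoint and that each $F_{-u}(Y^0_u)$ misses their union. It also follows that $y_\pm$ and $\pm1$ are isolated in that union, each arising from just one term of (13).

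For $\mu>0$, each term of (13) lies within $\mu b$ of its counterpart. So for small $\mu$ we have $Y_+\cap Y_-=\emptyset$ and $F_{-u}(Y_u)\cap Y=\emptyset$, and the assertion about $y_\pm$ holds. The remaining departures $F_{-u}(\mu Y_{-u})$ lie near $-u$. The only part of $Y$ there is $F_{-u}(\mu Y_u)$, which they miss because $Y_+\cap Y_-=\emptyset$. ∎

THEOREM 3. *Let $N\ge2$, $1/2<\beta<1$ and $0<\gamma<(N-1)/2$. There are a regular $N$-state process and a nonempty open set of cost arrays for each of which $\mathcal N(\varepsilon)\ge\varepsilon^{-\gamma}$ for all small $\varepsilon$. In particular, none of these cost arrays admits an admissible optimal control.*

*Proof.* Take $J=1$ and $w=\beta^2/5$. As $m\to\infty$, (6) holds and $\gamma_0\to d/2$. Fix $m$ satisfying (6) with $\gamma_0>\gamma$, and fix $\mu$ as in Lemma 11.

*Step 1: the penalty.* Choose a smooth $f\ge0$ that is 0 near $Y$ and 1 near $Y'$. Choose a smooth $\psi$ that is 1 near $y_+$ and 0 near the rest of $Y$. For $v\in\mathbb R^2$ put
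$$f_v(y)=f(y)+(v_0+v_1(y-y_+))\psi(y).$$
Fix a small disc of values $v$, centered at 0, on which $|f_v-f|\le1/50$ throughout $[-b-1,b+1]$. Take $\kappa$ so large that $f_v-\kappa'y^2$ is concave on this interval for all these $v$, where $\kappa'=\kappa(\lambda^{-2}-\rho-w'\mu^2)$.

Let $g_v$ be the piecewise linear interpolant of $f_v-\kappa'y^2$ on a finite grid that misses $Y$. By Lemma 11 the grid can be arbitrarily fine. By concavity,
$$g_v(y)=\ell_v(y)-\sum_t\omega_t|y-t|,$$
where $t$ runs over the grid, $\ell_v$ is affine, and the $\omega_t\ge0$ are bounded uniformly in $v$.

For a function $\phi$ of one variable, let $\Delta\phi(x)$ be its weighted total over the planned points of plan $+$, less that of plan $-$, both rooted at $x$. By Lemmas 10 and 11, near $x_0$,
$$\Delta(f_v-\kappa'y^2)(x)=v_0+\lambda v_1(x-x_0).$$
The value and slope of $\Delta g_v$ at $x_0$ form an affine function of $v$. It tends to $(v_0,\lambda v_1)$ as the mesh tends to zero, since the values and slopes of the interpolants converge uniformly. Fix a grid so fine that the interpolation error is at most $1/50$ and the image of the disc contains a neighborhood of 0.

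Now take $L$ large, and then $\epsilon_1>0$ small. We can choose $v$ in the disc so that $\Delta(g_v+\epsilon_1A_1)$ has zero value and slope at $x_0$. For large $L$, no planned point meets a corner of $g_v$ or $A_1$ while the root is at distance less than $3/(\lambda L)$ from $x_0$. Therefore

$$\Delta(g_v+\epsilon_1A_1)(x)=0\qquad\text{for }|x-x_0|<3/(\lambda L).\tag{14}$$

Complete the network by putting
$$g(y)=L^{-1}\sum_t\omega_tG(L(y-te)+4e)+\epsilon_1A(y),$$
$$r_u(x)=\ell_v(\lambda x_1+u)+\kappa(2ux_1/\lambda+\lambda^{-2}).$$

*Step 2: the plans are optimal after the root.* The set of $x\in[-b,b]^d$ with $\max_ix_i-\min_ix_i\le4/(\lambda L)$ is invariant in (12). On it, all arguments of $G$ lie in the tube. Put $\tilde V=V+\kappa x_1^2$, and define $\tilde V^u$ likewise. Since $x_1^2+2ux_1/\lambda+\lambda^{-2}=y_1^2/\lambda^2$, the quadratic terms cancel and
$$\tilde V^u(x)=f(y_1)+\text{error}+\rho\tilde V(y)+w'\tilde V(\mu y).$$
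By Lemma 9(c), the error is at most $2/50+O(1/L)+O(\epsilon_1L)+|\eta_u|$ in absolute value. Our order of choices makes this at most $1/10$. As $f\ge0$ and the weights total at most 4, we have $\tilde V\ge-0.4$.

Let the root be $x=x_0e+z/(\lambda L)$, with $z\in[-2,2]^d$. Along either plan, the first coordinates of planned points are within $2/L$ of $Y$, and those of departures are within $2/L$ of $Y'$. At a vertex other than the root, following the plan therefore gives $\tilde V^u\le0.4$. Departing gives at least $1-0.1-0.3=0.6$. So the planned option is optimal there, and $V^\sigma(x)$ is the weighted total of $r_u+\eta_u+g(y)$ over plan $\sigma$.

*Step 3: the difference at the root.* By Lemma 10, all affine terms cancel from $V^+-V^-$, including the unknown $\eta_u$. At every planned point the grid terms of $g$ fall under Lemma 9(b), and they sum to $kg_v(X(y))$ plus an affine function. Also $A=A_0$ at every planned point except those of the roots.

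Since $X(e)=1$, the numbers $X(y)$ follow the one-dimensional plans rooted at $X(x)$. Hence (10) gives
$$V^+(x)-V^-(x)=k\,\Delta(g_v+\epsilon_1A_1)(X(x))+\epsilon_1\kappa_1\Psi(z).$$
For small perturbations $|X(z)|<3$, so the first term vanishes by (14). Lemma 8 now applies with $t=0$ to every cost array near that of Lemma 5. ∎

### Discussion

The lower bounds apply directly to the algorithm of [14]. Suppose that an approximation mapping has $l$ sets, with alternatives $\delta_j$ and cost vectors $\hat\alpha_j$, and that its concave hull $\min_j\pi\hat\alpha_j$ is within $\varepsilon$ of $C^*$. The set on which $j$ is the first minimizing index is convex, and on it $Q_{\delta_j}\le\pi\hat\alpha_j\le C^*+\varepsilon$. By Lemma 1,
$$l\ge\mathcal N(\varepsilon/(1-\beta)).$$
Theorem 3 shows that for $\beta>1/2$ the exponent in (1) cannot be lowered, even if the sets may have arbitrary connected shapes and a null set of costs is disregarded.

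Three questions remain open. At $\beta=1/2$ we have only (1) and Theorem 2. For $\beta<1/2$ and $N\ge4$, our example survives changes in all prices, but we do not know whether one can survive arbitrary changes in the costs. Finally, we do not know whether an example can survive changes in the transition and output probabilities.

## 7. EXAMPLE

Take two states and $\beta=0.9$. In Theorem 3 we then have $J=1$, $K=6$, $B=30$ and $w=0.162$. The function $\varphi$ equals 0 on $[0,1/6]$, $-6$ on $[1/3,1/2]$ and 30 on $[2/3,5/6]$. Any transcendental $\lambda\in(0.95,1)$ gives $w'<0.053$ and meets the conditions following (11). Table II lists the exponent (9) for several choices of $m$.

**TABLE II. The two-state construction at $\beta=0.9$**

| $m$ | $m_0$ | $\gamma_0$ (rounded) |
|---|---|---|
| 19 | 2 | 0.066 |
| 601 | 99 | 0.264 |
| 600,001 | 99,999 | 0.369 |
| $\to\infty$ | $\to\infty$ | $\to1/2$ |

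Here the connected sets are intervals of $\pi_1$. With $m=601$, every $\varepsilon$-optimal control changes alternative more than $\varepsilon^{-1/4}$ times once $\varepsilon$ is small.

The nested zero plateaus in the proof of Lemma 7 intersect in a Cantor set. Each of its points is a limit of points where only $+$ is optimal, and also of points where only $-$ is optimal. Every optimal stationary control is therefore discontinuous at uncountably many values of $\pi_1$, and this remains true after any sufficiently small change in the costs. If the same process is discounted at $\beta<1/2$, Theorem 1 shows that finitely many intervals suffice for almost every cost array.

## REFERENCES

1. J. Bourgain, M. V. Korobkov and J. Kristensen, "On the Morse–Sard Property and Level Sets of Sobolev and BV Functions," *Rev. Mat. Iberoam.* **29**, 1–23 (2013).
2. E. M. Bronshtein and L. D. Ivanov, "The Approximation of Convex Sets by Polyhedra," *Siberian Math. J.* **16**, 852–853 (1975).
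3. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
4. R. M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *J. Approx. Theory* **10**, 227–236 (1974).
5. E. L. Grinberg, "On the Smoothness Hypothesis in Sard's Theorem," *Amer. Math. Monthly* **92**, 733–734 (1985).
6. V. Krishnamurthy, "Structural Results for Partially Observed Markov Decision Processes," arXiv:1512.03873 (2015).
7. E. Kutay, A. Eryilmaz and N. Shroff, "Finite-Memory Control of POMDPs: Fundamental Limits and Efficient Design," arXiv:2611.03414 (2026).
8. W. S. Lovejoy, "On the Convexity of Policy Regions in Partially Observed Systems," *Opns. Res.* **35**, 619–621 (1987).
9. A. Y. Ng, D. Harada and S. Russell, "Policy Invariance under Reward Transformations: Theory and Application to Reward Shaping," *Proc. 16th Int. Conf. Machine Learning*, 278–287 (1999).
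10. D. Pavlica and L. Zajíček, "Morse–Sard Theorem for d.c. Functions and Mappings on $\mathbb R^2$," *Indiana Univ. Math. J.* **55**, 1195–1207 (2006).
11. F. Pokou, "A Geometric Theory of Decision Boundaries in Structured Markov Decision Processes," arXiv:2609.18610 (2026).
12. S. M. Ross, "Quality Control under Markovian Deterioration," *Management Sci.* **17**, 587–596 (1971).
13. R. D. Smallwood and E. J. Sondik, "The Optimal Control of Partially Observable Markov Processes over a Finite Horizon," *Opns. Res.* **21**, 1071–1088 (1973).
14. E. J. Sondik, "The Optimal Control of Partially Observable Markov Processes over the Infinite Horizon: Discounted Costs," *Opns. Res.* **26**, 282–304 (1978).
15. H. Whitney, "A Function Not Constant on a Connected Set of Critical Points," *Duke Math. J.* **1**, 514–517 (1935).
16. P. Whittle, "Restless Bandits: Activity Allocation in a Changing World," *J. Appl. Prob.* **25A**, 287–298 (1988).
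17. Y. Yomdin, "The Geometry of Critical and Near-Critical Values of Differentiable Mappings," *Math. Ann.* **264**, 495–515 (1983).
18. L. Zajíček, "On the Differentiation of Convex Functions in Finite and Infinite Dimensional Spaces," *Czechoslovak Math. J.* **29**, 340–348 (1979).
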